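# EXACT SOLVABILITY OF EXPONENTIAL CONE PROGRAMMING IS EQUIVALENT TO TARSKI'S EXPONENTIAL FUNCTION PROBLEM

Claude

*Autonomous unpublished manuscript*

IT IS SHOWN that exponential cone programs with integer data can be tested for consistency by an algorithm if and only if the whole first-order theory of the real exponential field is decidable. The proof also gives an exact exponential cone representation, with no bound on its size, of every exp-log formula that has a positive-definite Hessian on a rational polytope. When one variable of unrestricted magnitude must be an integer, no algorithm has a running time bounded by a tower of exponentials of fixed height.

Consider the convex programming problem

$$(d,x)\to\min,\qquad (A_i,x)\leqslant b_i,\quad i=1,\ldots,m,\qquad (x_j,x_k,x_l)\in K,\quad (j,k,l)\in\Lambda. \tag{1}$$

Here $x\in R^n$, the data $d,A_i,b_i$ are integral, $\Lambda$ is a list of triples of indexes, and $K$ is the closed convex cone

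$$K=\{(u,v,w)\mid u>0,\ ue^{v/u}\leqslant w\}\cup\{(0,v,w)\mid v\leqslant0,\ w\geqslant0\}.$$

This is the standard conic form of geometric programming and entropy optimization, and it includes convex quadratic programming.

We call the constraints of (1) a *system*, and write $L$ for the length of its binary record. A system is *bounded* if it contains a lower and an upper bound for each variable. Equations, rational coefficients and affine arguments in the cone conditions reduce to the form (1), and we use them freely. The *error* of a point that satisfies the cone conditions is $\theta(x)=\max_i\max\{0,(A_i,x)-b_i\}$.

Kozlov, Tarasov and Khachiyan [1] determined the consistency, boundedness and exact optimum of a convex quadratic program in polynomial time. Their passage from approximate to exact answers uses a ball known to contain a solution and a lower bound on the error of an inconsistent system. We ask whether any part of this scheme carries over to (1), even with unlimited time. The tasks are:

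a) to decide whether a system is consistent;

b) to decide whether $(d,x)$ is bounded below on the solutions of a consistent system;

c) to find the minimum to within $1/3$ for a consistent bounded system;

d) given $L$, to find an integer $R>0$ such that every consistent system of length at most $L$ has a solution with all $|x_j|\leqslant R$;

e) given $L$, to find an integer $G>0$ such that every inconsistent bounded system of length at most $L$ has error at least $1/G$ everywhere.

Let $\mathcal T$ be the set of true first-order sentences about the ordered field of real numbers with the function $e^x$. These sentences may contain arbitrary non-convex conditions and any number of alternating quantifiers. Tarski's exponential function problem asks whether $\mathcal T$ is decidable. Macintyre and Wilkie [2] proved that it is if Schanuel's conjecture holds.

**Theorem 1**

An oracle for any one of the tasks a)–e) suffices to decide $\mathcal T$. Conversely, an oracle for $\mathcal T$ suffices for all five. The finite optimal values of the problems (1) are exactly the real numbers definable without parameters in the language of $\mathcal T$.

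By an *exp-log formula* we mean an expression built from variables and rational constants by $+,-,\times,/,\exp,\ln$. It is *defined* at a point if all its denominators are non-zero there and all arguments of its logarithms are positive.

**Theorem 2**

Let $P\subset R^k$ be a bounded rational polyhedron. Let $f$ be an exp-log formula which is defined and has a positive-definite Hessian at every point of $P$. Then $\{(\xi,t)\mid \xi\in P,\ t\geqslant f(\xi)\}$ is a coordinate projection of the solution set of a system. The system can be computed from $f$ and $P$.

No convexity is required of the subexpressions of $f$. For the last result put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

**Theorem 3**

There is a constant $c>0$ with the following property. Every Turing machine that decides whether a system has a solution with integer $x_1$ takes more than $\operatorname{tow}(\lfloor c\nu\rfloor)$ steps on infinitely many systems, where $\nu$ is the total number of variables and constraints. This holds even for systems with coefficients of modulus at most 4 in which the real range of $x_1$ is a segment whose ends are at distance at least $1/8$ from the integers.

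Convex polynomials can be minimized approximately over polyhedra in polynomial time [3]. Exact semidefinite feasibility is at least as hard as comparing arithmetic circuits [4], and it lies in the counting hierarchy [5]. With a fixed number of integer variables, convex quadratic programming remains polynomial [6]. For convex sets defined by polynomials, integer feasibility takes time bounded by a tower of fixed height [7].

The closest predecessors of Theorem 2 concern semialgebraic sets with positively curved boundary. These have semidefinite representations by Helton and Nie [8], and second-order cone representations by Scheiderer [9]. For the cone $K$ many individual representations are known [10], and the breadth of conic modelling was observed empirically in [11].

We take from [8] the plan of gluing local moment relaxations. Multiplying constraints by affine factors and then linearizing is due to Sherali and Adams [12], and a version for convex constraints appears in [13]. What is added here is a choice of factors that makes the relaxation exact on both sides of the curve $q=e^p$. Theorem 3 encodes computations by parities of multinomial coefficients, in the spirit of [14].

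We do not settle Tarski's problem, and we obtain no lower bound on the running time for the continuous problem (1).

**1.** We begin with three elementary facts. From $e^s\geqslant1+s$ it follows that

$$we^{-c}-v-(1-c)u\geqslant0\qquad\text{for all }(u,v,w)\in K\text{ and all real }c. \tag{2}$$

Next, $K$ expresses second-order cone constraints (cf. [10]). Suppose that

$$u\geqslant a_1,\qquad u\geqslant-a_1,\qquad (u,v,a_0)\in K,\qquad (u,-v,a_2)\in K. \tag{3}$$

Then $a_0,a_2\geqslant0$ and $a_0a_2\geqslant u^2\geqslant a_1^2$. Hence $a_0c^2-2a_1c+a_2\geqslant0$ for all real $c$. In the other direction, if $(a_0,a_1,a_2)=(\pi,\pi\ell,\pi\ell^2)$ with $\pi\geqslant0$, then (3) is satisfied by

$$u=\pi|\ell|,\qquad v=-\pi|\ell|\ln|\ell|\qquad(0\ln0=0). \tag{4}$$

Finally, to *homogenize* a system, we multiply all the $b_i$ by a new variable $s\geqslant0$. If the original system is bounded, the solutions of the new one are the zero vector and the pairs $(s,sx)$, where $s>0$ and $x$ solves the original system.

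**2.** Let $z=(z_1,\ldots,z_N)$ and $\xi=(z_1,\ldots,z_k)$, where $0\leqslant k<N$. Consider $N-k$ equations

$$H_i(z)=0,\quad i\in I_0,\qquad\qquad q_i=e^{p_i},\quad i\in I_1. \tag{5}$$

For $i\in I_0$, $H_i$ is a polynomial with rational coefficients. For $i\in I_1$, the letters $p_i,q_i$ stand for two of the coordinates of $z$, and we put $H_i=\ln q_i-p_i$.

A solution $z^0$ is *regular* if the Jacobian of the $H_i$ with respect to $z_{k+1},\ldots,z_N$ is non-singular there. Near it, (5) defines an analytic map $z(\xi)$ with $z(\xi^0)=z^0$. We put $f(\xi)=z_N(\xi)$. If $k=0$, then $f$ is a number and all conditions on its Hessian are vacuous.

Let $z^*=z(\xi^*)$ be a regular solution. For a function $g$ of $z$ we write $g^*=g(z^*)$ and $\Delta g=g-g^*$. Let $h_i$ be the linear term of the Taylor expansion of $H_i$ at $z^*$. In particular,

$$h_i=\Delta q_i/q_i^*-\Delta p_i,\qquad i\in I_1.$$

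The $h_i$ are independent linear forms in $\Delta z$, and their common kernel is the tangent space to the solutions of (5). The form $\Delta z_N-(\nabla f(\xi^*),\Delta\xi)$ vanishes on that space. Hence there are unique multipliers $\lambda_i$, continuous in $\xi^*$, such that

$$\Delta z_N-(\nabla f(\xi^*),\Delta\xi)=\sum_i\lambda_ih_i. \tag{6}$$

For $v\in R^k$, a dot denotes the derivative of $z(\xi)$, or of one of its coordinates, in the direction $v$ at $\xi^0$.

**Assertion 1**

If $f''(\xi^0)$ is positive definite, the equations (5) can be modified, preserving $f$ and regularity, so that at $\xi^*=\xi^0$

$$(f''v,v)>\sum_{i\in I_1}|\lambda_i|\,\dot p_i^{\,2}\qquad\text{for all }v\ne0. \tag{7}$$

Proof. Take a positive integer $M$. For each $i\in I_1$ insert two new coordinates $p_i',q_i'$ before $z_N$, and replace $q_i=e^{p_i}$ by

$$Mp_i'-p_i=0,\qquad q_i-(q_i')^M=0,\qquad q_i'=e^{p_i'}.$$

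The old form $h_i$ is a combination of the linear terms of these three equations:

$$h_i=(M\Delta p_i'-\Delta p_i)+\left(\frac{\Delta q_i}{q_i^*}-M\frac{\Delta q_i'}{q_i'^*}\right)+M\left(\frac{\Delta q_i'}{q_i'^*}-\Delta p_i'\right).$$

So the new linearized equations imply the old ones, and they also determine $\Delta p_i'$ and $\Delta q_i'$. Regularity is therefore preserved. The multiplier of the new exponential equation is $M\lambda_i$, while $\dot p_i'=\dot p_i/M$. The right side of (7) is thus divided by $M$, and it suffices to take $M$ large. The assertion is proved.

**3.** We now construct a system for the equations (5). It depends on the following *parameters*, all rational:

- numbers $\varepsilon,r>0$;
- an invertible affine change of coordinates $\zeta=\zeta(z)$;
- an affine function $\omega_i(z)$ for each equation;
- a closed box $\Xi\subset R^k$ on which $z(\xi)$ is defined and regular.

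Let $D\geqslant3$ be an integer exceeding the degrees of the $H_i$, $i\in I_0$. The unknown is a linear functional $E$ on the polynomials in $z$ of degree at most $D$, given by its values on the monomials. We impose

$$E1=1,\qquad \xi=(Ez_1,\ldots,Ez_k)\in\Xi,\qquad t=Ez_N, \tag{8}$$

$$EH_i=0,\qquad E[\omega_iH_i]=0,\qquad i\in I_0, \tag{9}$$

$$\begin{aligned}
&\big(E[1-\omega_i],\ E[(1-\omega_i)p_i],\ E[(1-\omega_i)q_i]\big)\in K,\\
&\big(E[(1+\omega_i)q_i],\ -E[(1+\omega_i)p_iq_i],\ E[1+\omega_i]\big)\in K,\qquad i\in I_1.
\end{aligned} \tag{10}$$

We also impose conditions (3), each time with new variables $u,v$, on all the triples

$$\big(E\pi,\ E[\pi\ell],\ E[\pi\ell^2]\big),\qquad \pi=r^{|\beta|}\pm\zeta^\beta,\quad|\beta|\leqslant D-2,\qquad \ell=\zeta_j\pm\zeta_l. \tag{11}$$

Here $\beta$ is a multi-index, $1\leqslant j\leqslant l\leqslant N$, and the two signs are chosen independently.

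To analyse this system, fix $\xi^*\in\Xi$ with all $|\omega_i^*|<1$. Put $\mu_i^\pm=\varepsilon+\max\{\pm\lambda_i,0\}$, so that $\mu_i^+-\mu_i^-=\lambda_i$. Define polynomials of degree at most $D$ by

$$\Psi=\sum_{i\in I_0}(\lambda_i-\Delta\omega_i)H_i+\sum_{i\in I_1}\left[\mu_i^+\frac{1-\omega_i}{1-\omega_i^*}\,h_i+\mu_i^-\frac{1+\omega_i}{1+\omega_i^*}\left(\frac{\Delta p_i\Delta q_i}{q_i^*}-h_i\right)\right],$$

$$\Phi=\sum_i\lambda_ih_i-\Psi.$$

Both $\Phi$ and its gradient vanish at $z^*$. Regarding $\Phi$ as a polynomial in $\zeta$, Taylor's formula gives

$$\Phi=\sum_{j,l}\varphi_{jl}(\zeta)\,\Delta\zeta_j\Delta\zeta_l,\qquad \varphi_{jl}(\zeta)=\int_0^1(1-\tau)\,\partial_j\partial_l\Phi(\zeta^*+\tau\Delta\zeta)\,d\tau.$$

Each $\varphi_{jl}$ has degree at most $D-2$. With $\delta_{jl}$ the Kronecker symbol, write

$$\varphi_{jl}-\delta_{jl}=\sum_\beta c_{jl\beta}\zeta^\beta,\qquad \eta=\sum_{j,l,\beta}|c_{jl\beta}|\,r^{|\beta|}.$$

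We call the parameters *admissible* if, for every $\xi^*\in\Xi$ and all $i,j$,

$$|\zeta_j^*|<r,\qquad|\omega_i^*|<1,\qquad\eta<1. \tag{12}$$

**Lemma 1**

For admissible parameters, every solution of (8)–(11) has $t\geqslant f(\xi)$. For each $\xi\in\Xi$ there is a solution with $t=f(\xi)$, and it can be chosen to depend continuously on $\xi$.

Proof. For the second statement, let $E$ be evaluation at $z(\xi)$. Then (8) and (9) are clear. Both triples in (10) have $u>0$ and $ue^{v/u}=w$. All the $\pi$ in (11) are non-negative at $z(\xi)$, so (4) supplies the remaining variables.

Now take any solution and put $\xi^*=\xi$. Apply (2) to the first triple in (10) with $c=p_i^*$, and to the second with $c=-p_i^*$. After dividing the second inequality by $q_i^*$, we obtain

$$E[(1-\omega_i)h_i]\geqslant0,\qquad E\left[(1+\omega_i)\left(\frac{\Delta p_i\Delta q_i}{q_i^*}-h_i\right)\right]\geqslant0.$$

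Together with (9), these give $E\Psi\geqslant0$. We have $E\Delta z_j=0$ for $j\leqslant k$, so (6) yields

$$t-f(\xi)=E\Phi+E\Psi\geqslant E\Phi.$$

It remains to show that $E\Phi\geqslant0$. By section 1, conditions (11) imply $E[\pi(\ell-c)^2]\geqslant0$ for every real $c$. Taking $c=\ell^*$ and using both signs in $\pi$, we find

$$\big|E[\zeta^\beta(\Delta\zeta_j\pm\Delta\zeta_l)^2]\big|\leqslant r^{|\beta|}\,E[(\Delta\zeta_j\pm\Delta\zeta_l)^2].$$

In particular, each term of $V=\sum_jE[(\Delta\zeta_j)^2]$ is non-negative. The identity $4ab=(a+b)^2-(a-b)^2$ now gives

$$\big|E[\zeta^\beta\Delta\zeta_j\Delta\zeta_l]\big|\leqslant\tfrac12r^{|\beta|}E[(\Delta\zeta_j)^2+(\Delta\zeta_l)^2]\leqslant r^{|\beta|}V.$$

Hence $E\Phi\geqslant(1-\eta)V\geqslant0$, and the lemma is proved.

The solutions with $t=f(\xi)$ just constructed form a compact set. We may therefore add bounds on all the variables without affecting Lemma 1, and we always do so.

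**4.** We show next that admissible parameters exist.

**Lemma 2**

If (7) holds, there are admissible parameters for which $\xi^0$ is an interior point of $\Xi$.

Proof. Take $\xi^*=\xi^0$. Choose a rational $\varepsilon>0$ so small that (7) remains true with $|\lambda_i|$ replaced by $\mu_i^++\mu_i^-=|\lambda_i|+2\varepsilon$.

For the moment allow real coefficients in $\omega_i$ and $\zeta$, and put $\omega_i=\kappa h_i$ with $\kappa>0$. Then $\omega_i^*=0$, and the quadratic term of $\Phi$ at $z^0$ is $\kappa Q_0+Q_1$, where

$$Q_0=\sum_{i\in I_0}h_i^2+\sum_{i\in I_1}(\mu_i^++\mu_i^-)h_i^2,$$

$$Q_1=-\frac12\sum_{i\in I_0}\lambda_i(H_i''\Delta z,\Delta z)-\sum_{i\in I_1}\mu_i^-\frac{\Delta p_i\Delta q_i}{q_i^*}.$$

The form $Q_0$ is positive semidefinite. Its kernel consists of the tangent vectors $\dot z$.

To evaluate $Q_1$ on this kernel, substitute $z=z(\xi^0+\tau v)$ in (6). Along this curve,

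$$h_i=-\tfrac12\tau^2(H_i''\dot z,\dot z)+O(\tau^3),\quad i\in I_0,\qquad h_i=e^{\Delta p_i}-1-\Delta p_i=\tfrac12\tau^2\dot p_i^{\,2}+O(\tau^3),\quad i\in I_1.$$

Comparing the coefficients of $\tau^2$ gives

$$(f''v,v)=-\sum_{i\in I_0}\lambda_i(H_i''\dot z,\dot z)+\sum_{i\in I_1}\lambda_i\dot p_i^{\,2}.$$

Since $\dot q_i/q_i^*=\dot p_i$ and $\lambda_i+2\mu_i^-=\mu_i^++\mu_i^-$, it follows that

$$2Q_1(\dot z)=(f''v,v)-\sum_{i\in I_1}(\mu_i^++\mu_i^-)\dot p_i^{\,2}>0\qquad\text{for }v\neq0.$$

Thus $Q_1$ is positive definite on the kernel of $Q_0$. By compactness of the unit sphere, $\kappa Q_0+Q_1$ is positive definite for large $\kappa$. Fix such a $\kappa$, and choose $\zeta$ so that $\zeta(z^0)=0$ and $\kappa Q_0+Q_1=\sum_j\zeta_j^2$.

Then $\varphi_{jl}(0)=\delta_{jl}$. Hence $\eta<1$ for a sufficiently small rational $r>0$, and (12) holds at $\xi^0$. The left sides of (12) are continuous in $\xi^*$ and in the coefficients of $\zeta$ and the $\omega_i$. We can therefore make these coefficients rational and keep (12) on a rational box about $\xi^0$. The lemma is proved.

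Suppose that $z(\xi)$ can be computed on $\Xi$ to any accuracy. Then so can the $\lambda_i$, and so can $\eta$ once the conditions $|\omega_i^*|<1$ have been checked. The inequalities (12) are strict and $\Xi$ is compact, so admissibility, when it holds, is confirmed by a finite computation. Admissible parameters can thus be found by testing all candidates in parallel. The bounds added after Lemma 1 can be computed from the explicit solutions in its proof. No exact test for equality is needed in any of this.

**5.** We prove Theorem 2. Assign a coordinate to each subexpression of $f$, the last coordinate being $f$ itself. Each operation gives one equation of the form (5). A quotient $z_j=z_a/z_b$ is written as $z_jz_b-z_a=0$, and a logarithm $z_j=\ln z_a$ as $z_a=e^{z_j}$. The Jacobian is triangular, with a non-zero diagonal wherever $f$ is defined.

By Assertion 1 and Lemmas 1 and 2, each point of $P$ is interior to a box for which we have a bounded system as in Lemma 1. Finitely many of these boxes cover $P$. Add the constraints $\xi\in P$ to each of the corresponding systems.

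We join these systems by the usual convex hull construction [15]. Homogenize the $j$-th system with a variable $s_j$, call its distinguished variables $\xi^{(j)},t^{(j)}$, and impose

$$\sum_js_j=1,\qquad\xi=\sum_j\xi^{(j)},\qquad t\geqslant\sum_jt^{(j)}.$$

In any solution, $(\xi,\sum_jt^{(j)})$ is a convex combination of points of the epigraph of $f$ over $P$. Since $f$ is convex on $P$, we have $\xi\in P$ and $t\geqslant f(\xi)$. Conversely, every such pair is obtained by taking $s_j=1$ for a box containing $\xi$.

To compute the system, enumerate the values of $M$ and the parameters. For each candidate, try to confirm that $f$ is defined on the box and that the parameters are admissible. Stop when the confirmed boxes cover $P$, which happens after finitely many steps by compactness. Theorem 2 is proved.

**6.** We turn to Theorem 1. An *exponential polynomial* is a function $g(x_1,\ldots,x_n,e^{x_1},\ldots,e^{x_n})$, where $g$ is a polynomial with integer coefficients. A point $\alpha\in R^n$ is a *simple root* if $F(\alpha)=0$ and $\det F'(\alpha)\neq0$ for some $n$-tuple $F$ of exponential polynomials. We use three published results, all unconditional.

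(i) If an exponential polynomial has a real zero, then one of its zeros is a simple root (Wilkie [16], Theorem 5.1).

(ii) Every formula in the language of $\mathcal T$ is equivalent to an existential formula (Wilkie [16]).

(iii) There is a recursive set of true sentences which, together with the true existential sentences, axiomatizes $\mathcal T$ (Macintyre and Wilkie [2]).

An existential formula can be rewritten effectively as the assertion that a single exponential polynomial vanishes for some values of additional variables. To do this, name the subterms by new variables and express inequalities by squares. Then replace disjunctions by products and conjunctions by sums of squares.

Simple roots can be enumerated. A *certificate* consists of $F$, a rational point $x^0$, a rational matrix $C$ and a rational $\rho>0$ such that, in the maximum norm,

$$\|CF(x^0)\|<\rho/2,\qquad\|I-CF'(x)\|<1/2\quad\text{for }\|x-x^0\|\leqslant\rho.$$

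These strict inequalities can be confirmed in finite time. They make $C$ invertible, and they make $x\mapsto x-CF(x)$ a contraction of the cube $\|x-x^0\|\leqslant\rho$ into itself. The fixed point is a simple root and can be computed to any accuracy. Every simple root $\alpha$ has a certificate: take $C$ close to $F'(\alpha)^{-1}$, then $\rho$ small, then $x^0$ close to $\alpha$.

**Assertion 2**

Given a certificate of $\alpha$ and an exponential polynomial $g$, put $\gamma=g(\alpha)$. One can construct a consistent bounded system $S$ in which a variable $t$ equals $\gamma$ in every solution.

Proof. Introduce coordinates for the $x_i$, for the $e^{x_i}$ and for the value of $g$. This turns $F=0$ into equations (5) with $k=0$. They have a regular, computable solution with $f=\gamma$. Sections 3 and 4 give a bounded system in which the least value of $t$ is $\gamma$. Applied to $-g$, they give another in which the least value of a variable $t'$ is $-\gamma$. Take both systems and add $t+t'=0$. The assertion is proved.

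Let $\hat S$ be the homogenization of $S$. The pairs $(s,t)$ in its solutions are exactly the pairs $(s,s\gamma)$ with $s\geqslant0$. Each of the five oracles now decides whether $\gamma=0$.

a) The system $S$ with $t=0$ added is consistent if and only if $\gamma=0$.

b) The system $\hat S$ with $t=0$ added is always consistent. The function $-s$ is unbounded below on it if and only if $\gamma=0$.

c) Add $s\leqslant1$ to the preceding system, together with the constant bounds that this implies for the other variables. The minimum of $-s$ is $-1$ if $\gamma=0$, and $0$ otherwise.

d) If $\gamma\neq0$, then $\hat S$ is consistent with one of the inequalities $t\geqslant1$, $t\leqslant-1$. Every resulting solution has $s\geqslant1/|\gamma|$. Hence $|\gamma|\geqslant1/R$, where $R$ is the oracle's answer for the greater of the two lengths.

e) If $\gamma\neq0$, the system in a) is bounded and inconsistent. Its error at a solution of $S$ is $|\gamma|$. Hence $|\gamma|\geqslant1/G$.

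In the last two cases we finish by computing $\gamma$ to a third of the bound obtained.

With any of the oracles we can therefore enumerate the exponential polynomials that vanish at a simple root. By (i), this enumerates the true existential sentences. By (iii), we can then enumerate all of $\mathcal T$. Either a given sentence or its negation eventually appears, so $\mathcal T$ is decided.

Conversely, suppose that $\mathcal T$ is given. Tasks a) and b) ask for the truth of a sentence. Task c) is solved by testing the sentences "the minimum lies in $[j/3,(j+1)/3]$" for integers $j$. For d) and e), there are only finitely many systems of length at most $L$. A suitable $R$ exists for this reason, and a suitable $G$ exists by compactness. Both are found by testing the integers in turn.

Finally, every finite optimal value of (1) is definable. Let $\gamma$ be any definable number. By (ii), $\{\gamma\}$ is the projection onto the first coordinate of the zero set of an exponential polynomial. By (i), $\gamma$ is the first coordinate of a simple root. By Assertion 2, it is the optimal value of a problem (1). Theorem 1 is proved.

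**7.** The preceding construction needs rational approximations to the numbers it represents. Theorem 3 requires numbers too large to be written down, so we use a different construction.

A *positive expression* is built from the constant 1 by the operations

$$\alpha+\beta,\qquad\alpha-\beta\ \ (\alpha>\beta),\qquad\alpha\beta,\qquad1/\alpha,\qquad e^\alpha,\qquad\ln\alpha\ \ (\alpha>1).$$

Its size is its number of symbols. Powers $\alpha^\beta=e^{\beta\ln\alpha}$ with $\alpha>1$ are thus available.

**Lemma 3**

From a positive expression of size $\sigma$ and value $\alpha$ one can construct, in polynomial time, two homogeneous systems $U_\alpha(s,t)$ and $W_\alpha(s,t)$. They have $O(\sigma)$ variables and constraints, have coefficients $0,\pm1$, and contain the inequality $s\geqslant0$. For $s>0$, the first is solvable in its other variables exactly when $t\geqslant\alpha s$, and the second exactly when $t\leqslant\alpha s$.

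Proof. Systems with these properties imply the stated inequalities also when $s=0$. Indeed, their solution sets are convex cones, so we may add a solution with $(s,t)=(1,\alpha)$.

We proceed by induction using the following table. The inequality $s\geqslant0$ is always included, and $p,q$ are new variables.

| Expression | $U(s,t)$ | $W(s,t)$ |
|---|---|---|
| $1$ | $t\geqslant s$ | $t\leqslant s$ |
| $\alpha+\beta$ | $U_\alpha(s,p),\ U_\beta(s,q),\ t\geqslant p+q$ | $W_\alpha(s,p),\ W_\beta(s,q),\ t\leqslant p+q$ |
| $\alpha-\beta$ | $U_\alpha(s,p),\ W_\beta(s,q),\ t\geqslant p-q$ | $W_\alpha(s,p),\ U_\beta(s,q),\ t\leqslant p-q$ |
| $\alpha\beta$ | $U_\alpha(s,p),\ U_\beta(p,t)$ | $W_\alpha(s,p),\ W_\beta(p,t)$ |
| $1/\alpha$ | $W_\alpha(t,s)$ | $U_\alpha(p,s),\ t\leqslant p$ |
| $e^\alpha$ | $U_\alpha(s,p),\ (s,p,t)\in K$ | $W_\alpha(p,q),\ (p,-q,s)\in K,\ t\leqslant p$ |
| $\ln\alpha$ | $U_\alpha(p,s),\ (s,-t,p)\in K$ | $W_\alpha(s,p),\ (s,t,p)\in K$ |

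Only two entries need comment.

In $W$ for $e^\alpha$, either $p=0$, or $p\leqslant se^{q/p}\leqslant se^\alpha$. So $t\leqslant se^\alpha$ is necessary. It is sufficient because we may take $p=se^\alpha$ and $q=\alpha p$.

In $U$ for $\ln\alpha$, we have $se^{-t/s}\leqslant p\leqslant s/\alpha$, which forces $t\geqslant s\ln\alpha$. For sufficiency take $p=s/\alpha$.

Each entry uses one system for each operand, so the size is linear in $\sigma$. The lemma is proved.

**8.** By the time hierarchy theorem [17], some language is decidable in time $O(\operatorname{tow}(n+1))$ but not in time $O(\operatorname{tow}(n))$. Fix a one-tape machine that decides it within $T=\operatorname{tow}(n+c_0)$ steps, where $c_0$ is a constant.

We may assume that the input and the head start in cell 2, and that the head never moves to the left of that cell. We may also assume that an accepting computation has erased the tape and removed the head by step $T$. In a rejecting computation the head remains for ever.

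**Lemma 4**

From an input of length $n\geqslant1$ one can construct, in polynomial time, a positive expression of size $O(n)$ with value $\gamma$ such that $\gamma\bmod2$ lies in $[1,5/4]$ if the input is accepted, and in $[0,1/4]$ otherwise.

Proof. Encode the contents of a cell, including the state if the head is there, by a digit in a fixed base $B$ which is a power of 2. The digit 0 denotes a blank cell without the head. The next digit of a cell is a function $\phi$ of the current digits of that cell and its two neighbours, and $\phi(0,0,0)=0$. Extend $\phi$ arbitrarily to all triples of digits.

Put $w=T+4$. Write cells $0,\ldots,w-1$ of the successive configurations one after another, obtaining a sequence $y_0,y_1,\ldots$. The first two digits and the last digit of each configuration are zero. Hence

$$y_{i+w+1}=\phi(y_i,y_{i+1},y_{i+2}),\qquad i\geqslant0. \tag{13}$$

The positive integer $Y=\sum_{i\leqslant w}y_iB^i$ has at most $n+2$ digits and is read directly from the input. Put $S=wT$. The input is accepted if and only if $y_i=0$ for all $i\geqslant S$.

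For an arbitrary sequence of triples of digits $\tau_i=(a_i,a_i',a_i'')$, $0\leqslant i<S$, put

$$X=\sum_ia_iB^i,\qquad X'=\sum_ia_i'B^i,\qquad X''=\sum_ia_i''B^i,\qquad F=\sum_i\phi(\tau_i)B^i.$$

Consider the equations

$$X=BX',\qquad X'=BX'',\qquad X=Y+B^{w+1}F. \tag{14}$$

Set $a_i=0$ for $i\geqslant S$ and compare digits. The first two equations say that $a_0=a_1=0$, $a_i'=a_{i+1}$ and $a_i''=a_{i+2}$. The third then says that $(a_i)$ has the same first $w+1$ terms as $(y_i)$ and satisfies (13). So (14) has exactly one solution if the input is accepted, and none otherwise.

Put $M=B^{S+1}$, and for a triple $\tau=(a,a',a'')$ define the integer

$$\chi(\tau)=(a-Ba')+M(a'-Ba'')+M^2\big(a-B^{w+1}\phi(\tau)\big).$$

Both $|X-BX'|$ and $|X'-BX''|$ are less than $M$. Reducing modulo $M$ twice shows that (14) is equivalent to the single equation

$$\sum_{i<S}B^i\chi(\tau_i)=M^2Y. \tag{15}$$

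Now let $J=\sum_{i<S}B^i=(B^S-1)/(B-1)$, and consider the Laurent polynomial

$$\Gamma(Z)=Z^{-M^2Y}\Big(\sum_\tau Z^{\chi(\tau)}\Big)^J=\sum_jn_jZ^j,$$

where $\tau$ runs over all $B^3$ triples. The $n_j$ are non-negative integers with sum $B^{3J}$. Since $B$ is a power of 2,

$$\Big(\sum_\tau Z^{\chi(\tau)}\Big)^J\equiv\prod_{i<S}\sum_\tau Z^{B^i\chi(\tau)}\pmod2.$$

Thus $n_0$ has the same parity as the number of solutions of (15). It is odd exactly when the input is accepted.

Take $Z=B^{3J+2}$ and $\gamma=\Gamma(Z)$. The terms with $j>0$ add up to an even integer. Those with $j<0$ add up to at most $B^{3J}/Z\leqslant1/4$. Hence $\gamma\bmod2$ lies in the required interval.

It remains to bound the size. The number $T$ has a positive expression of size $O(n)$, obtained by iterating $\alpha\mapsto2^\alpha$. So does $Y$, by Horner's rule. Write each $\chi(\tau)$ as a difference of two positive terms, so that $Z^{\chi(\tau)}$ becomes a quotient of powers. The sum raised to the power $J$ exceeds 1, because $\chi(0,0,0)=0$. The formula for $\gamma$ then consists of a fixed number of permitted operations applied to copies of $T$ and $Y$. The lemma is proved.

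Apply Lemma 3 to $2\gamma$ and form the system

$$U_{2\gamma}(1,\,4x_1+3),\qquad W_{2\gamma}(1,\,4x_1+1).$$

Its coefficients have modulus at most 4. The range of $x_1$ in its solutions is the segment $[\gamma/2-3/4,\ \gamma/2-1/4]$. By Lemma 4, this segment contains an integer exactly when the input is accepted, and its ends are at distance at least $1/8$ from the integers.

The system is constructed in polynomial time and has $\nu\leqslant c_1n$ variables and constraints, for a constant $c_1$. Put $c=1/c_1$. A machine that took at most $\operatorname{tow}(\lfloor c\nu\rfloor)$ steps on all but finitely many of these systems would decide the chosen language in time $O(\operatorname{tow}(n))$. This is impossible, and Theorem 3 is proved.
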